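# How Negative Can the Regret Be? Quadratic Profits for Prediction Market Makers from Changes of Strong Leaders

Claude

*Autonomous unpublished manuscript*

## Abstract

The profit of a prediction market maker is the negative of the regret of an online linear optimizer. Chen, Lu, Lin and Lin obtained a profit of $\delta K$, less a deviation term, when a regularized leader with advantage $\delta$ changes $K$ times. We show that on sequences of low deviation the optimal profit is quadratic in $K$.

Let $D$ bound the sum of squared differences of consecutive loss vectors. Under a weaker condition than theirs, a parameter-free algorithm earns at least $\frac{32}{9}\delta^3K^2/D-6\delta K-12D/\delta$ on every polytope, in every dimension. The constant $32/9$ is the best possible. For $d$ experts and arbitrary deviation, a second algorithm earns at least $\delta K/(d-1)-5\sqrt{D\log_2 d}$, and the coefficient $1/(d-1)$ is also the best possible. A single algorithm attains both guarantees, with larger constants in the error terms.

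## 1 Introduction

People who disagree about the future can express their disagreement by trading. In a *prediction market* they trade securities whose payoffs are determined by an uncertain outcome, and an *automated market maker* takes the other side of every order. The traditional design goal is to limit how much the market maker can lose. This goal corresponds to regret minimization in online learning [1, 6], so a market maker earns money when the corresponding learner has negative regret.

Chen, Lu, Lin and Lin [5] asked which patterns of trades allow this. Their main theorem [5, Theorem 3] assumes that at every step the regularized leader is ahead of all other axis points by $\delta$ in cumulative loss. If it changes $K$ times, they bound the regret of optimistic lazy-update mirror descent by

$$O(\sqrt W)-\delta K,\qquad W=\sum_{t=1}^T\|\ell_t\|_2\,\|\ell_t-\ell_{t-1}\|_2. \tag{1}$$

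The term $\delta K$ is earned by the hypothetical Be The Leader strategy, which their algorithm approximates. *Our aim is to find the largest profit that any market maker can guarantee from $K$ changes of strong leaders.*

### 1.1 Our Results

We require the advantage $\delta$ only of the true leader. This is implied by the condition of [5]. Let $D$ bound the deviation defined in Section 2.2; on the simplex, the deviation never exceeds $4W$.

**(i) Quadratic profit.** Our main result, Theorem 4, bounds the regret of a parameter-free algorithm by

$$-\frac{32}{9}\frac{\delta^3K^2}{D}+6\delta K+\frac{12D}{\delta}\ \le\ \frac{20D}{\delta}-\delta K-\frac{2\delta^3K^2}{D}.$$

For $D\ll\delta^2K$, this multiplies the profit in (1) by an unbounded factor of order $\delta^2K/D$. Under the condition of [5], the same algorithm also satisfies (1) with the deviation in place of $W$ (Corollary 6). Theorem 5 extends the quadratic term to all loss sequences and all compact convex decision sets.

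**(ii) Profit at any deviation.** With $d$ experts, a modified multiplicative update has regret at most $5\sqrt{D\log_2d}-\delta K/(d-1)$ (Theorem 9).

**(iii) Tightness.** Let $\Pi$ be the largest profit that can be guaranteed with $d$ experts. Section 5 shows that

$$\Pi=\begin{cases}\Theta(\delta^3K^2/D)&\text{if }4\delta^2\le D\le\delta^2K/4,\\[4pt] \dfrac{\delta K}{d-1}-\Theta\big(\min\{D/\delta,\sqrt{D\log_2d}\}\big)&\text{if }D\ge50\delta^2K,\end{cases}$$

with absolute constants. For $\delta^2\ll D\ll\delta^2K$, the constant $32/9$ is optimal within a factor $d/(d-1)$, even among market makers who know all trades in advance.

The reason for the quadratic profit is as follows. A strong leader can be overtaken only in a round where its loss exceeds another action's by $2\delta$. Building up this lag over $n$ rounds adds about $\delta^2/n$ to the deviation. During those rounds, a learner who has already left the leader gains about $\delta n$. With deviation $D$, a typical change therefore takes $n\approx\delta^2K/D$ rounds and pays about $\delta^3K/D$.

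### 1.2 Related Work

Othman and Sandholm [17] and Li and Vaughan [15] obtain profits by changing how a market charges for liquidity. Nueve et al. [16] adapt liquidity by online learning. For order books, profit has been analyzed under mean reversion [4] and against spread-based strategies [2].

Optimistic algorithms have regret of the order of the square root of the deviation [7, 18], which by itself gives no profit. Follow The Regularized Leader with a fixed regularizer never has negative regret [12], and its standard adaptive versions are similarly limited [13]. In the analysis of Follow The Leader, each change of leader is counted as a cost [9].

Negative regret can also be derived from dynamic regret. For bounded losses, Zhao et al. [21] and Yu and Zhao [20] achieve $O(\sqrt{(1+P)(1+P+V)})$ against comparators of path length $P$, where $V$ is the Euclidean gradient variation. With the sequence of leaders as comparator, this gives a profit of $\delta K$ less an error term. No comparison with that sequence can guarantee more than $\delta K$ (Remark 2). We know of no earlier guarantee under this condition that is superlinear in $K$.

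Several of our tools are borrowed. Cutkosky [8] also moves a base decision by a learned amount in the direction of a hint; our move is a Frank–Wolfe step [11]. We tune it by optimistic exponential weights [18] with a prior on the scale, in the spirit of [14]. Lemma 2 is a discrete, online counterpart of the argument behind Sz.-Nagy's inequality between a function and its derivative [19]. Section 4 uses shifted entropy [3], and its gain at a change of rank resembles Doob's upcrossing argument and rank-based portfolios [10].

## 2 Preliminaries

### 2.1 Correspondence between Market Making and Online Learning

Let $\mathcal K\subseteq\mathbb R^d$ be compact and convex. In round $t$ the learner picks $x_t\in\mathcal K$ and then sees a loss vector $\ell_t$. Write $L_t=\sum_{r\le t}\ell_r$ and $L_t(x)=\langle L_t,x\rangle$. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^T\langle\ell_t,x_t\rangle-\min_{x\in\mathcal K}L_T(x).$$

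In a market, $\mathcal K$ is the convex hull of the payoff vectors, $x_t$ is the price vector, and traders buy the bundle $p_t=-\ell_t$. As in [5], bundles are charged at the posted prices. The *profit* under the least favorable outcome is then

$$\sum_t\langle p_t,x_t\rangle-\max_{x\in\mathcal K}\sum_t\langle p_t,x\rangle=-\mathrm{Reg}_T.$$

Charging in round $t$ by a convex cost function with current gradient $x_t$ can only raise the revenue, so our profit guarantees carry over to such charges. The *expert setting* is the case where $\mathcal K$ is the simplex with vertices $e_1,\dots,e_d$, $d\ge2$.

### 2.2 Predictable Sequences

We measure vectors by the seminorm $\|g\|=\max_{x,x'\in\mathcal K}\langle g,x-x'\rangle$. With $\ell_0=0$, put

$$a_t=\|\ell_t-\ell_{t-1}\|,\qquad D_t=\sum_{r\le t}a_r^2,\qquad\sigma_t=\sqrt{D_t}.$$

We call $D_T$ the *deviation*. Initial rounds with $\|\ell_t\|=0$ affect neither regret nor deviation, so we assume $\sigma_1>0$. For $t\ge2$,

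$$\min\Big\{a_t,\frac{a_t^2}{\sigma_{t-1}}\Big\}=\frac{(\sigma_t-\sigma_{t-1})(\sigma_t+\sigma_{t-1})}{\max\{a_t,\sigma_{t-1}\}}\le\frac52(\sigma_t-\sigma_{t-1}). \tag{2}$$

On the simplex, $\|g\|=\max_ig_i-\min_ig_i\le\sqrt2\|g\|_2$. Moreover,

$$\|\ell_t\|_2^2+\sum_{r\le t}\|\ell_r-\ell_{r-1}\|_2^2=2\sum_{r\le t}\langle\ell_r,\ell_r-\ell_{r-1}\rangle\le2W, \tag{3}$$

so $D_T\le4W$ there. We write $b_+=\max\{b,0\}$ and $\ln_+b=(\ln b)_+$.

## 3 Leaving the Leader with Predictable Sequences

Choose

$$z_t\in\arg\min_{x\in\mathcal K}L_t(x),\qquad v_t\in\arg\min_{x\in\mathcal K}\langle\ell_t,x\rangle,\qquad u_t=\langle\ell_t,z_t-v_t\rangle\ge0.$$

We call $z_t$ the *leader* and $u_t$ its *lag*. The point $z_0=v_0$ is arbitrary, and $u_0=0$. For a threshold $\gamma>0$, let $\theta_\gamma(u)=\min\{1,u/\gamma\}$ and

$$y_t(\gamma)=z_{t-1}+\theta_\gamma(u_{t-1})\,(v_{t-1}-z_{t-1})\in\mathcal K.$$

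The larger the lag, the further this strategy moves from the leader. Our algorithm averages over thresholds.

> **Algorithm 1: Leave The Leader**
>
> Let $\pi_\sigma(d\gamma)=\sigma(\sigma+\gamma)^{-2}d\gamma$ on $(0,\infty)$, and $Y_t(\gamma)=\sum_{r\le t}\langle\ell_r,y_r(\gamma)\rangle$.
>
> Play any $x_1\in\mathcal K$. For $t\ge2$, play $x_t=\int y_t(\gamma)\,P_t(d\gamma)$, where $P_t$ is the probability measure
> $$P_t(d\gamma)\propto\exp\Big(-\frac{Y_{t-1}(\gamma)+\langle\ell_{t-1},y_t(\gamma)\rangle}{\sigma_{t-1}}\Big)\pi_{\sigma_{t-1}}(d\gamma).$$

A round needs two linear optimizations over $\mathcal K$ and a ratio of one-dimensional integrals. The algorithm is not given $\delta$, $K$, $T$, the deviation, or a bound on the losses.

### 3.1 Leave The Leader As a Mixture of Threshold Strategies

We first bound the cost of averaging. The lemma is stated for general families because it is used again in Section 4. Its proof is in Appendix A.1.

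**Lemma 1** *Apply the averaging rule of Algorithm 1 to any measurable family of online strategies $y_t(\gamma)\in\mathcal K$, with probability measures satisfying $\pi_{\sigma'}\le(\sigma'/\sigma)\pi_\sigma$ for $0<\sigma\le\sigma'$. Then, for every set $I$ of positive measure,*

$$\sum_{t=1}^T\langle\ell_t,x_t\rangle\le\sup_{\gamma\in I}Y_T(\gamma)+\sigma_T\Big(\frac72+\ln\frac1{\pi_{\sigma_T}(I)}\Big).$$

The densities in Algorithm 1 satisfy the hypothesis, since $(\sigma+\gamma)^{-2}$ decreases in $\sigma$.

### 3.2 Condition: Changes of Strong Leaders

**Definition 1** *Let $\mathcal K$ be a polytope with at least two vertices, and let $\delta>0$. A sequence has $\delta$-strong leaders if, for every $t\ge1$, $z_t$ is a vertex and $L_t(x)\ge L_t(z_t)+\delta$ for every other vertex $x$. A change is a round $t\ge2$ with $z_t\ne z_{t-1}$.*

For an arbitrary sequence, define

$$s_t=\langle\ell_t,z_{t-1}-z_t\rangle,\qquad f_t=L_t(z_{t-1})-L_t(z_t).$$

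Here $s_t$ is the speed at which the old leader is overtaken. By telescoping, $\sum_tf_t$ is the regret of Follow The Leader, which plays $z_{t-1}$. Since $s_t-f_t=L_{t-1}(z_t)-L_{t-1}(z_{t-1})$, we have $0\le f_t\le s_t$. At a change of $\delta$-strong leaders,

$$s_t\ge2\delta,\qquad f_t\le s_t-\delta. \tag{4}$$

For $c>0$, define the potential

$$\varphi_c(s)=\int_0^s(c\sqrt r-2)_+\,dr\ \ge\ \tfrac23cs^{3/2}-2s. \tag{5}$$

It is nonnegative, convex in $s$, and nondecreasing in both $s$ and $c$. As $\varphi_c(0)=0$, it is also superadditive. The next lemma charges any growth of the lag either to the learner's gain or to the deviation.

**Lemma 2** *If $2\le c^2\gamma\le4$, then for all $u,a\ge0$,*

$$\varphi_c(u+a)-\varphi_c(u)\le\theta_\gamma(u)(u-a)+\frac{c^2a^2}4.$$

**Proof.** First suppose that $\rho=c\sqrt u\ge2$. Then $u\ge\gamma$ and $\theta_\gamma(u)=1$. Concavity of the square root gives $\varphi_c'(u+r)\le\rho-2+c^2r/(2\rho)$ for $r\ge0$. Hence

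$$\varphi_c(u+a)-\varphi_c(u)\le(\rho-2)a+\frac{c^2a^2}{4\rho}. \tag{6}$$

Subtracting the right side of (6) from $u-a+c^2a^2/4$ leaves

$$\frac{\rho^2}{c^2}-(\rho-1)a+\frac{c^2a^2}4\cdot\frac{\rho-1}\rho\ \ge\ \Big(\frac\rho c-\frac{ca}2\cdot\frac{\rho-1}\rho\Big)^2\ge0.$$

Now suppose that $u<4/c^2$. Then $\varphi_c(u)=0$, and (6) at $\rho=2$ gives

$$\varphi_c(u+a)\le\varphi_c(4/c^2+a)\le c^2a^2/8.$$

With $\theta=\theta_\gamma(u)\le u/\gamma$, we also have

$$\theta(u-a)\ge\gamma\theta^2-\theta a\ge-\frac{a^2}{4\gamma}\ge-\frac{c^2a^2}8.$$

These two bounds prove the claim. ∎

**Lemma 3** *For every compact convex $\mathcal K$, every loss sequence and every $c>0$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le\frac{c^2D_T}4+\sum_{t=1}^T\big(f_t-\varphi_c(s_t)\big)+\sigma_T\big(6+\ln_+(c^2\sigma_T)\big).$$

**Proof.** The lag evolves according to

$$u_t+s_t=\langle\ell_t,z_{t-1}-v_t\rangle\le\langle\ell_{t-1},z_{t-1}-v_t\rangle+a_t\le u_{t-1}+a_t.$$

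Superadditivity and monotonicity give $\varphi_c(s_t)\le\varphi_c(u_{t-1}+a_t)-\varphi_c(u_t)$. Fix $\gamma\in I=[2/c^2,4/c^2]$. Summing, and using $\varphi_c(u_T)\ge0=\varphi_c(u_0)$ and Lemma 2, we get

$$\sum_t\varphi_c(s_t)\le\sum_t\big(\varphi_c(u_{t-1}+a_t)-\varphi_c(u_{t-1})\big)\le\sum_t\theta_\gamma(u_{t-1})(u_{t-1}-a_t)+\frac{c^2D_T}4.$$

On the other hand, $\langle\ell_t,z_{t-1}-v_{t-1}\rangle\ge u_{t-1}-a_t$, so

$$\langle\ell_t,y_t(\gamma)\rangle\le\langle\ell_t,z_{t-1}\rangle-\theta_\gamma(u_{t-1})(u_{t-1}-a_t).$$

Therefore

$$Y_T(\gamma)-L_T(z_T)\le\frac{c^2D_T}4+\sum_t\big(f_t-\varphi_c(s_t)\big).$$

Put $\xi=c^2\sigma_T$. If $\xi\ge1$, then

$$\pi_{\sigma_T}(I)=\frac{2\xi}{(\xi+2)(\xi+4)}\ge\frac2{15\xi}.$$

Lemma 1 now proves the claim with $7/2+\ln(15/2)<5.6$ in place of $6$. If $\xi<1$, apply this sharper bound to $c_0=\sigma_T^{-1/2}>c$, and use $\varphi_{c_0}\ge\varphi_c$ and $c_0^2D_T/4=\sigma_T/4$. ∎

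### 3.3 Profit (Negative Regret) Bounds

The parameter $c$ occurs only in the analysis, so we may choose it in hindsight.

**Theorem 4** *Suppose that the sequence has $\delta$-strong leaders, at least $K$ changes, and deviation at most $D$. Then Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le-\frac{32}9\frac{\delta^3K^2}D+6\delta K+\frac{12D}\delta.$$

*In particular, the corresponding market maker earns at least*

$$\delta K+\frac{2\delta^3K^2}D-\frac{20D}\delta.$$

**Proof.** Put $n=\delta^2K/D$, $\rho=4+16n/3$ and $c=\rho/\sqrt{2\delta}$.

On $[2\delta,\infty)$ we have $\varphi_c'\ge\rho-2>1$, so $s-\varphi_c(s)$ decreases there. By (4) and (5), each change contributes

$$f_t-\varphi_c(s_t)\le\delta-\varphi_c(2\delta)\le\delta(5-4\rho/3)<0.$$

The other rounds $t\ge2$ contribute zero, and round 1 contributes at most $a_1\le\sqrt D$. Let $\xi=\sqrt D/\delta$. Since the first leader is strong, $a_1\ge\delta$, and so $\xi\ge1$. Lemma 3 and $D_T\le D$ give

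$$\frac\delta D\,\mathrm{Reg}_T\le\frac{\rho^2}8+n\Big(5-\frac{4\rho}3\Big)+\frac{A+\ln\xi}\xi,\qquad A=7+\ln\frac{\rho^2}2.$$

The first two terms sum to $2+5n-\frac{32}9n^2$. The last term is at most $A$, because $A\ge1$ and $\ln\xi\le\xi-1$. The tangent bound $\ln\rho\le\ln\frac{32}3+\frac{3\rho}{32}-1$ gives $A\le n+10$. Thus

$$\frac\delta D\,\mathrm{Reg}_T\le-\frac{32}9n^2+6n+12,$$

which is the first claim. The right side is at most $20-n-2n^2$, since $\frac{14}9n^2-7n+8$ has negative discriminant. This gives the second claim. ∎

The usual bound for Follow The Leader is $\sum_ts_t$. Without any condition on the sequence, Algorithm 1 obtains a negative term from these same quantities.

**Theorem 5** *For every compact convex $\mathcal K$ and every loss sequence, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le7\sqrt{D_T}+4\sum_{t=1}^Ts_t-\frac4{9D_T}\Big(\sum_{t=1}^Ts_t^{3/2}\Big)^2.$$

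**Proof.** Let $S=\sum_ts_t^{3/2}$ and apply Lemma 3 with $c=4S/(3D_T)$; if $S=0$, let $c\to0$. By (5) and $f_t\le s_t$, the first two terms in Lemma 3 total at most $3\sum_ts_t-4S^2/(9D_T)$.

Put $\xi=\sum_ts_t/\sigma_T$. Since $S^2\le(\sum_ts_t)^3$, we have $c^2\sigma_T\le\frac{16}9\xi^3\le e^{1+\xi}$. The last term in Lemma 3 is therefore at most $7\sigma_T+\sum_ts_t$. ∎

We now return to the condition of [5].

**Corollary 6** *On the simplex, let $\mathcal R$ be 1-strongly convex for $\|\cdot\|_2$, let $\eta>0$, and let $b_t$ minimize $L_t(x)+\mathcal R(x)/\eta$. Suppose that $L_t(e_i)\ge L_t(b_t)+\delta$ for all $t\ge1$ and all $e_i\ne b_t$. Then the sequence has $\delta$-strong leaders $z_t=b_t$. If it has $K$ changes, Algorithm 1 also satisfies*

$$\mathrm{Reg}_T\le7\sqrt{D_T}+8\eta D_T-\delta K.$$

*For the rate $\eta=W^{-1/2}$ used in [5], this is at most $23\sqrt{D_T}-\delta K\le46\sqrt W-\delta K$.*

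**Proof.** If $b_t$ were not a vertex, averaging the hypothesis with weights $b_t$ would give $0\ge\delta$. So $b_t$ is a vertex, and it is the $\delta$-strong leader.

At a change, adding the strong convexity inequalities at the two minimizers gives

$$s_t\ge\|b_t-b_{t-1}\|_2^2/\eta=2/\eta.$$

With $c^2=12\eta$, (5) then yields $\varphi_c(s_t)\ge s_t$, and (4) yields $f_t-\varphi_c(s_t)\le-\delta$. Apply Lemma 3 with $f_1\le\sigma_T$ and $\ln_+(12\eta\sigma_T)\le5\eta\sigma_T$. The last claim follows from $D_T\le4W$. ∎

**Remark 1** *The count in [5] includes the first leader. The resulting difference $\delta\le\sqrt{D_T}$ is absorbed by the error term. Also, the condition on regularized leaders is much more restrictive than Definition 1. A change requires $\|\ell_t\|_2^2\ge2/\eta^2$, which by (3) is impossible for $\eta\le W^{-1/2}$ in this normalization. This is why we work with true leaders.*

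## 4 Expert Setting: Handicapped Multiplicative Updates with Arbitrary Sequences

Theorem 4 gives no profit once $D$ is comparable to $\delta^2K$, because changes may then come without warning. A learner can still gain by spreading its weight over the challengers. It must also be able to follow a leader who pulls far ahead. We meet both needs by adding a handicap to the leader's cumulative loss.

Write $z_t=e_{i_t}$, breaking ties arbitrarily. Put

$$\Lambda=\log_2d,\qquad h_t=\tfrac12\sqrt\Lambda\,\sigma_t,\qquad H_t=2h_t+\sigma_t.$$

For $x$ in the simplex, let $q_k=(x_k+1/d)/2$. Define

$$\mathcal R(x)=\frac1\Lambda\sum_kq_k\ln q_k,\qquad\Phi_t(N)=\min_{x\in\mathcal K}\{\langle N,x\rangle+h_t\mathcal R(x)\}.$$

Since $q$ is a probability vector, $-1\le\mathcal R\le0$, and hence

$$\min_kN_k-h_t\le\Phi_t(N)\le\min_kN_k. \tag{7}$$

> **Algorithm 2: Handicapped Multiplicative Updates**
>
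> Play any $x_1$. After round $t$, put $N=L_t+\ell_t+H_te_{i_t}$, and let $x_{t+1}$ be the minimizer in $\Phi_t(N)$.

The minimizer has coordinates $\big(\lambda e^{-2\Lambda N_k/h_t}-1/d\big)_+$, with $\lambda$ chosen so that they sum to one.

### 4.1 Condition: Margins of New Leaders

We assume nothing about the sequence, and measure a change by the margin

$$m_t=\min_{k\ne i_t}L_t(e_k)-L_t(e_{i_t})\ge0.$$

The first lemma below is the usual optimistic estimate. The second shows that moving the handicap to the new leader raises the potential. They are proved in Appendices B.1 and B.2.

**Lemma 7** *For $t\ge2$ and $N=L_{t-1}+H_{t-1}e_{i_{t-1}}$, Algorithm 2 satisfies*

$$\Phi_{t-1}(N+\ell_t)\ge\Phi_{t-1}(N)+\langle\ell_t,x_t\rangle-\tfrac52\sqrt\Lambda\,(\sigma_t-\sigma_{t-1}).$$

**Lemma 8** *If round $t$ is a change, then*

$$\Phi_t(L_t+H_te_{i_t})\ge\Phi_t(L_t+H_te_{i_{t-1}})+\frac{\min\{m_t,\sigma_t\}}{d-1}.$$

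### 4.2 Profit (Negative Regret) Bounds

**Theorem 9** *On every sequence, Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le5\sqrt{D_T\log_2d}-\frac1{d-1}\sum_{t\text{ a change}}\min\{m_t,\sigma_t\}.$$

*With $\delta$-strong leaders and at least $K$ changes, the corresponding market maker earns at least $\delta K/(d-1)-5\sqrt{D_T\log_2d}$.*

**Proof.** Let $\Psi_t=\Phi_t(L_t+H_te_{i_t})$. Let $g_t=\min\{m_t,\sigma_t\}/(d-1)$ at a change, and $g_t=0$ otherwise. Since $H_t\ge H_{t-1}$ and $\mathcal R\ge-1$,

$$\Phi_t(L_t+H_te_{i_{t-1}})\ge\Phi_{t-1}(L_t+H_{t-1}e_{i_{t-1}})-(h_t-h_{t-1}).$$

Together with Lemmas 7 and 8, this gives, for $t\ge2$,

$$\Psi_t-\Psi_{t-1}\ge\langle\ell_t,x_t\rangle+g_t-3\sqrt\Lambda\,(\sigma_t-\sigma_{t-1}).$$

By (7) and $\Lambda\ge1$,

$$\Psi_1\ge\langle\ell_1,x_1\rangle-\sigma_1-h_1\ge\langle\ell_1,x_1\rangle-3\sqrt\Lambda\,\sigma_1,\qquad\Psi_T\le L_T(z_T)+2\sqrt\Lambda\,\sigma_T.$$

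Summing proves the first claim. For strong leaders, $m_t\ge\delta$ and $\sigma_t\ge a_1\ge\delta$, which gives the second. ∎

**Corollary 10** *In the expert setting, one parameter-free algorithm has regret at most $10\sqrt{D_T\log_2d}$ on every sequence. Under the hypotheses of Theorem 4, it earns at least*

$$\max\Big\{\frac{32}9\frac{\delta^3K^2}D-6\delta K-\frac{17D}\delta,\ \ \frac{\delta K}{d-1}-10\sqrt{D\log_2d}\Big\}.$$

**Proof.** Apply Lemma 1 to Algorithms 1 and 2 with the uniform prior. The extra regret is at most $(7/2+\ln2)\sigma_T\le5\sigma_T$. For strong leaders, this is at most $5D/\delta$. ∎

## 5 Constructed Sequences and Tightness

For $K\ge1$ and $d\ge2$, consider all expert sequences, of any length, with $\delta$-strong leaders, at least $K$ changes, and deviation at most $D$. Let $\Pi$ be the supremum, over online algorithms, of the worst-case profit on this class. The algorithm may know the parameters. If it is randomized, we take its expected profit.

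**Theorem 11** *If $D>3\delta^2$, the class contains a sequence on which every choice of $x_1,\dots,x_T$ earns at most*

$$\frac d{d-1}\cdot\frac{32}9\cdot\frac{\delta^3K^2}{D-3\delta^2}+\delta K.$$

**Proof.** For an integer $m\ge1$, let $\alpha_m=\delta(2m^2+1)/(3m)\ge\delta$. The ramp $r_j=2\delta(j/m)^2$ satisfies

$$\sum_{j=1}^{m-1}r_j=\alpha_m-\delta,\qquad\sum_{j=1}^m(r_j-r_{j-1})^2=\frac{4\delta^2(4m^2-1)}{3m^3}\le\frac{16\delta^2}{3m}.$$

After a round of zero loss, we can *slowly add* a vector $g\ge0$ by using the loss $g/M$ for $M$ rounds and then a zero loss. This adds $2\|g\|^2/M^2$ to the deviation. We take $M$ so large that all slow additions below cost at most $\delta^2$ together.

In round 1, give loss $0$ to expert 1 and loss $\delta$ to the others. Give zero loss in round 2. Then slowly bring the cumulative losses to $0,\alpha_m,\dots,(d-1)\alpha_m$.

Put $m'=(d-1)m$ and repeat the following stage $K$ times. Only the expert who leads at the start of the stage receives any loss.

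1. Give it the losses $2\delta(j/m)^2$ for $j=1,\dots,m$. It leads by $\delta$ after step $m-1$ and trails by $\delta$ after step $m$.
2. Give it the losses $2\delta(j/m')^2$ for $j=m'-1,\dots,0$. Its total in this stage is now $\alpha_m+\alpha_{m'}\le d\alpha_m$.
3. Slowly raise this total to $d\alpha_m$.

Each stage keeps the leaders $\delta$-strong and contains one change. It ends with the same gaps as it began with, and with the minimum cumulative loss raised by $\alpha_m$. The total deviation is at most

$$3\delta^2+\frac d{d-1}\cdot\frac{16\delta^2K}{3m}.$$

This is at most $D$ for $m=\big\lceil\frac d{d-1}\cdot\frac{16\delta^2K}{3(D-3\delta^2)}\big\rceil$. All losses are nonnegative, and the best expert loses $K\alpha_m$. The profit is therefore at most $K\alpha_m\le\delta K(2m+1)/3$, which gives the bound. ∎

Theorems 4 and 11 give

$$\frac{\delta^3K^2}D\le\Pi\le\frac{29\,\delta^3K^2}D\qquad\text{for }4\delta^2\le D\le\frac{\delta^2K}4.$$

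When both $D/\delta^2$ and $\delta^2K/D$ tend to infinity, they give

$$\frac{32}9-o(1)\ \le\ \frac{\Pi D}{\delta^3K^2}\ \le\ \frac d{d-1}\cdot\frac{32}9+o(1).$$

Since $d$ is arbitrary, the leading constant of Theorem 4 cannot be increased.

**Remark 2** *Be The Leader plays $z_t$ in round $t$ and earns $\sum_t(s_t-f_t)$. On the sequence above this is exactly $\delta K$. Algorithm 1 thus earns an unbounded multiple of the profit of the strategy that [5] approximates.*

**Theorem 12** *If $D\ge10\delta^2K$, then $\Pi\le\delta K/(d-1)$. If $D\ge50\delta^2K$, then, with $\mu=\min\{D/\delta,\sqrt{D\log_2d}\}$,*

$$\frac{\delta K}{d-1}-20\mu\ \le\ \Pi\ \le\ \frac{\delta K}{d-1}-\frac\mu{64}.$$

**Proof.** The lower bound on $\Pi$ follows from Theorems 4 and 9. For the upper bounds, it suffices to bound the expected profit on a random sequence from the class. Every nonzero loss vector below is followed by a zero vector.

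Start with $-\delta e_1$. Then, $K$ times, use $\delta(e_i-e_j)$, where $i$ is the leader and $j$ is uniform among the other experts. The leader always has cumulative loss $-\delta$, and all others have $0$. The deviation is $2\delta^2+8\delta^2K\le10\delta^2K$. The learner's loss is at least $-\delta$ in round 1, and at least $-\delta/(d-1)$ in expectation at each change. This proves the first claim.

For the second claim, put

$$m=\Big\lfloor\min\Big\{\log_2d,\frac D{45\delta^2}\Big\}\Big\rfloor\ge1,\qquad B=\sqrt{\frac D{5m}}\ge3\delta.$$

Continue the sequence by declaring $2^m$ experts, including the leader, to be active. Repeat the following step $m$ times. Split the active experts into two equal halves, and keep a uniformly chosen half active. Give loss $B$ to every expert outside that half. If the leader is outside it, give loss $-\delta$ to its first member. All remaining losses are zero.

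After each step, the leader is active and has cumulative loss $-\delta$. The other active experts have $0$, and the inactive experts have at least $0$. Each step adds at most $2(B+\delta)^2\le4B^2$ to the deviation, so the total is at most $D/5+4D/5=D$.

In each step, every expert has conditional expected loss at least $(B-\delta)/2\ge B/3$. The expected profit therefore falls by at least $mB/3=\sqrt{mD/45}$. Since $m\ge\mu^2/(90D)$, this is at least $\mu/64$. ∎

**Remark 3** *The first part of this construction has $W=\delta^2(2K+1)$. For $d\ge3$, no algorithm can therefore extend (1) from regularized leaders to all sequences with strong leaders. For $d=2$, Theorem 9 gives such an extension, with $D_T$ in place of $W$.*

## 6 Conclusions and Future Work

The value of a change of strong leaders depends on how gradually it develops. At low deviation each change is worth order $\delta^3K/D$, and the market maker collects this by leaving the leader before it is overtaken. At high deviation each change is worth $\delta/(d-1)$.

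Two questions remain open. For fixed $d$, we determine the leading constant at low deviation only within a factor $d/(d-1)$. We also do not locate the transition between the two regimes inside the window $\delta^2K/4<D<50\delta^2K$. It would also be interesting to know how much of the quadratic profit survives when traders respond strategically to the pricing rule.

## A.1 Proof of Lemma 1

For a bounded function $Y$, define

$$F_\sigma(Y)=-\sigma\ln\int e^{-Y/\sigma}d\pi_\sigma.$$

Fix $t\ge2$. Write $\sigma=\sigma_{t-1}$, $\varepsilon=\ell_t-\ell_{t-1}$ and $\widetilde Y=Y_{t-1}+\langle\ell_{t-1},y_t\rangle$. Jensen's inequality gives

$$F_\sigma(\widetilde Y)-F_\sigma(Y_{t-1})=\sigma\ln\mathbb E_{P_t}e^{\langle\ell_{t-1},y_t\rangle/\sigma}\ge\langle\ell_{t-1},x_t\rangle.$$

The variable $\langle\varepsilon,y_t\rangle$ lies in an interval of length $a_t$. This fact and Hoeffding's lemma give

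$$F_\sigma(Y_t)-F_\sigma(\widetilde Y)=-\sigma\ln\mathbb E_{P_t}e^{-\langle\varepsilon,y_t\rangle/\sigma}\ge\langle\varepsilon,x_t\rangle-\min\Big\{a_t,\frac{a_t^2}{8\sigma}\Big\}.$$

For $\sigma'\ge\sigma$, the power mean inequality and the hypothesis on the priors give

$$F_{\sigma'}(Y)\ge-\sigma\ln\int e^{-Y/\sigma}d\pi_{\sigma'}\ge F_\sigma(Y)-\sigma\ln\frac{\sigma'}\sigma\ge F_\sigma(Y)-(\sigma'-\sigma).$$

Combining these three inequalities with (2), we obtain

$$F_{\sigma_t}(Y_t)-F_{\sigma_{t-1}}(Y_{t-1})\ge\langle\ell_t,x_t\rangle-\tfrac72(\sigma_t-\sigma_{t-1}).$$

In the first round, $F_{\sigma_1}(Y_1)\ge\inf_\gamma Y_1(\gamma)\ge\langle\ell_1,x_1\rangle-\sigma_1$. Summing gives

$$\sum_t\langle\ell_t,x_t\rangle\le F_{\sigma_T}(Y_T)+\tfrac72\sigma_T.$$

Restricting the integral in $F_{\sigma_T}$ to $I$ completes the proof. ∎

## B.1 Proof of Lemma 7

By Pinsker's inequality, $\mathcal R$ is $1/(4\Lambda)$-strongly convex for $\|\cdot\|_1$. Let $x'$ attain $\Phi_{t-1}(N+\ell_t)$, and put $r=\|x'-x_t\|_1\le2$ and $h=h_{t-1}$. Since $x_t$ attains $\Phi_{t-1}(N+\ell_{t-1})$,

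$$\begin{aligned}\Phi_{t-1}(N+\ell_t)&\ge\langle N+\ell_{t-1},x_t\rangle+h\mathcal R(x_t)+\frac{hr^2}{8\Lambda}+\langle\ell_t-\ell_{t-1},x'\rangle\\&\ge\Phi_{t-1}(N)+\langle\ell_t,x_t\rangle+\frac{hr^2}{8\Lambda}-\frac{a_tr}2.\end{aligned}$$

The second line uses that the coordinates of $x'-x_t$ sum to zero. Finally,

$$\frac{a_tr}2-\frac{hr^2}{8\Lambda}\le\min\Big\{a_t,\frac{\Lambda a_t^2}{2h}\Big\}\le\sqrt\Lambda\,\min\Big\{a_t,\frac{a_t^2}{\sigma_{t-1}}\Big\},$$

and (2) gives the lemma. ∎

## B.2 Proof of Lemma 8

Write $i=i_{t-1}$ and $j=i_t$, and drop the time index, so that $L_k$ now denotes a coordinate of $L_t$. Put $b=\min_{k\ne j}L_k=L_j+m$.

*Case 1: $m\ge h+\sigma$.* By (7),

$$\Phi(L+He_j)\ge\min\{L_j+H,b\}-h\ge L_j+\sigma\ge\Phi(L+He_i)+\sigma,$$

which suffices.

*Case 2: $m<h+\sigma$.* We first show that an expert far behind gets no weight. Suppose that the minimizer $x$ in $\Phi(N)$ has $x_j>0$. Moving mass from $j$ to any $k$ cannot decrease the objective, so

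$$N_j-N_k\le\frac h{2\Lambda}\ln\frac{q_k}{q_j}\le\frac h{2\Lambda}\ln(d+1)\le h.$$

In the present case $L_j+H-b>h$. The minimizer in $\Phi(L+He_j)$ therefore has $x_j=0$.

Define

$$G(\zeta)=\min_{x\in\mathcal K:\,x_j=0}\Big\{\zeta x_i+\sum_{k\ne i,j}L_kx_k+h\mathcal R(x)\Big\}.$$

This function is nondecreasing and $L_i\ge b$, so

$$\Phi(L+He_j)=G(L_i)\ge G(b).$$

Restricting to $x_i=0$ and using the symmetry of $\mathcal R$ gives $\Phi(L+He_i)\le G(L_j)$.

Let $x$ be the unique minimizer in $G(b)$. Among its $d-1$ permitted coordinates, coordinate $i$ has the smallest coefficient. If $x_k>x_i$ for some $k$, exchanging these two coordinates would not increase the objective, contradicting uniqueness. Hence $x_i\ge1/(d-1)$. Evaluating the objective of $G(L_j)$ at this $x$ gives

$$G(L_j)\le G(b)-mx_i\le G(b)-\frac m{d-1}.$$

Thus $\Phi(L+He_j)-\Phi(L+He_i)\ge m/(d-1)$. ∎
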